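# On Sharp Thresholds for Generalized Derivatives of the Bilateral Obstacle Problem with Controlled Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilateral obstacle problems for divergence form operators in dimension $d\ge2$, with a control that acts on the source and on the obstacles. The obstacles are uniformly bounded, uniformly separated and have fixed boundary values, and the data are continuously differentiable functions of the control. For fixed obstacles and a monotone source, Rauls and Ulbrich found two Bouligand generalized derivatives at every control. We show that no such theorem holds for controlled $H^1$ obstacles. In our example the lower obstacle is an increasing $C^\infty$ function of one scalar control, yet the solution operator into $H_0^1$ is nowhere differentiable, so its Bouligand differential is empty everywhere.

We then determine the state spaces $W_0^{1,q}$, $1<q\le2$, in which generalized derivatives survive. For $d\ge3$, they are guaranteed at every control exactly when $q\le d/(d-1)$. For finitely many monotone controls, they are guaranteed at almost every control exactly when $q\le4d/(3d-2)$. For $d=2$, both conditions become $q<2$. For obstacles in $W^{1,p}$ and sources in $W^{-1,p}$, $2\le p<d$, they are guaranteed in $H_0^1$ at every control exactly when $p\ge4d/(d+2)$. The thresholds follow from Hölder estimates that our examples attain up to logarithms.

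**AMS subject classifications.** 35J86, 49J40, 49J52, 49K40, 58C20

## 1 Introduction

Our subject is the bilateral obstacle problem

$$\text{Find } y\in K_{\psi(u)}^{\varphi(u)}:\quad \langle Ly-f(u),z-y\rangle\ge0\quad\forall\,z\in K_{\psi(u)}^{\varphi(u)},\tag{1.1}$$

in which the control $u$ may move the admissible set

$$K_\psi^\varphi:=\{z\in H_0^1(\Omega)\mid\psi\le z\le\varphi\text{ a.e. in }\Omega\}.$$

The set $\Omega\subseteq\mathbb R^d$, $d\ge2$, is nonempty, open and bounded. The operator is $L=-\operatorname{div}(A\nabla\,\cdot)$ with a bounded, measurable, uniformly elliptic matrix $A$, not necessarily symmetric. We denote the unique solution of (1.1) by $S(u)$.

We measure the obstacles in $W^{1,p}(\Omega)$ and the state in $W_0^{1,q}(\Omega)$, where throughout

$$1<q\le2,\qquad\text{and either}\quad2\le p<d\quad\text{or}\quad p=d=2.\tag{1.2}$$

The main case is $p=2$.

**Assumption 1.1.** The control space $U$ is a separable Banach space, $f(u)=-\operatorname{div}G(u)$, and the control operator

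$$F=(G,\psi,\varphi)\colon U\to L^p(\Omega)^d\times W^{1,p}(\Omega)\times W^{1,p}(\Omega)$$

is continuously differentiable. For all $u$, the admissible set is nonempty, and $\psi(u)-\psi(0)$ and $\varphi(u)-\varphi(0)$ lie in $W_0^{1,p}(\Omega)$. There are constants $c_0,M>0$ such that, for all $u$,

$$-M\le\psi(u),\qquad\psi(u)+c_0\le\varphi(u)\le M\qquad\text{a.e. in }\Omega.$$

For $p=2$, every $C^1$ map $f\colon U\to H^{-1}(\Omega)$ has this form, with $G=\nabla(-\Delta)^{-1}f$. If $U$ is partially ordered, we call $F$ *increasing* when $f$, $\psi$ and $\varphi$ preserve order. The space $\mathbb R^k$ is ordered componentwise.

For fixed obstacles, $S$ is locally Lipschitz continuous into $H_0^1(\Omega)$, and its directional differentiability goes back to Mignot [Mig76]. Bouligand generalized derivatives for one obstacle were described in [RU19, RW20]. Rauls and Ulbrich [RU20, Thm. 6.2] treat two fixed, bounded and uniformly separated $H^1$ obstacles. For increasing $f$, they obtain two elements of the Bouligand differential at each control. Later work establishes Newton differentiability [CW23] and, in the parabolic case, directional differentiability [BC26], both with respect to the source and for more regular obstacles.

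Moving obstacles occur as controls [BL04] and in quasi-variational inequalities [AHRW25]. They also occur inside [RU20], whose Lemma 4.5 is proved by differentiating with respect to $\psi$ in special directions. Continuity with respect to the obstacles and stability in $L^\infty$ are classical [Mos69, Rod87]. If there is only one obstacle, or if $\varphi(u)-\psi(u)$ is independent of $u$, a translation of the state moves the control into the source. Then $S$ is again locally Lipschitz continuous into $H_0^1(\Omega)$, and generalized derivatives exist everywhere. For a varying gap, a warning comes from [RU20, Ex. 3.6] and the related example in [Wac18, App. 2]: the multipliers of the individual obstacles need not belong to $H^{-1}(\Omega)$. We are not aware of earlier sharp gradient estimates for this case, or of nowhere differentiable examples.

In this paper we determine when generalized derivatives exist for (1.1). The answer depends on the number

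$$\alpha:=p^*\Big(\frac1q-\frac1p\Big),\qquad p^*:=\frac{dp}{d-p}.\tag{1.3}$$

If $p=d=2$, we put $p^*:=2q/(2-q)$ for $q<2$ and $p^*:=2$ for $q=2$, so that $\alpha=1$ and $\alpha=0$, respectively.

Under Assumption 1.1, the map $S\colon U\to W_0^{1,q}(\Omega)$ is locally Hölder continuous with exponent $\min(1,\alpha)$. If $F$ is increasing on $\mathbb R^k$, the exponent improves to $\min(1,\alpha+1/p)$ at almost every control. Whenever one of these exponents is below $1$, we construct an example that attains it, up to a logarithm, for *all* pairs of nearby controls. For $p=2$ and $d\ge3$, the consequences for the Bouligand differential in $W_0^{1,q}(\Omega)$ are as follows (Theorem 6.1).

| Range of $q$ | General $F$ | $F$ increasing on $\mathbb R^k$ |
|---|---|---|
| $1<q\le\frac d{d-1}$ | nonempty everywhere | nonempty everywhere |
| $\frac d{d-1}<q\le\frac{4d}{3d-2}$ | can be empty everywhere | nonempty a.e., can be empty at a point |
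| $\frac{4d}{3d-2}<q\le2$ | can be empty everywhere | can be empty everywhere |

The examples use $L=-\Delta$, $f=0$ and a fixed upper obstacle. Raising the lower obstacle by one unit on a small cube costs little in $H^1$. If the obstacles oscillate inside that cube, however, the narrower gap forces the state to oscillate too, and this can cost much more energy. We superpose such cubes over all dyadic scales of the control, in the manner of Weierstrass functions and snowflake embeddings [Ass83].

For the matching estimates we adapt the relative position $(y-\psi)/(\varphi-\psi)$, used in [RU20, Thm. 3.4] to split the multiplier, to a pair of solutions. We combine it with an $L^{p^*}$ bound of Stampacchia's type [Sta65] and with a weight that suppresses the region where the perturbation is large. The passage from weighted energy bounds to $W^{1,q}$ bounds is familiar from equations with measure data, see [BG89].

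Section 2 collects the tools. Sections 3 and 4 prove the estimates for general and for increasing control operators. Section 5 contains the examples, and Section 6 draws the conclusions for generalized derivatives and Clarke subgradients.

## 2 Basic Definitions and Tools

### 2.1 Sobolev Functions

We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$, equip $W_0^{1,q}(\Omega)$ with $\|\nabla\cdot\|_q$, and set $v_\pm:=\max(\pm v,0)$. Two standard facts are used without further comment.

- $H^1(\Omega)\cap L^\infty(\Omega)$ is an algebra in which $H_0^1(\Omega)\cap L^\infty(\Omega)$ is an ideal.
- If $v\in H^1(\Omega)$ and $0\le v\le z$ for some $z\in H_0^1(\Omega)$, then $v\in H_0^1(\Omega)$.

For $X,Y,Z\in L^2(\Omega)^d$, ellipticity and Young's inequality give

$$\int_\Omega(AX-Y)\cdot(X-Z)\,dx\le0\quad\Longrightarrow\quad\|X\|_2\le C(\|Y\|_2+\|Z\|_2).\tag{2.1}$$

### 2.2 Generalized Derivatives

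**Definition 2.1.** Let $\mathcal D_q$ be the set of controls at which $S\colon U\to W_0^{1,q}(\Omega)$ has a bounded linear Gâteaux derivative. The *Bouligand differential* $\partial_qS(u)$ consists of all limits of sequences $S'(u_n)$ in the weak operator topology, where $u_n\in\mathcal D_q$ and $u_n\to u$.

For $q=2$ this is [RU20, Def. 2.5], except that we do not presuppose Lipschitz continuity. We need the theorems of Rademacher and Stepanov in the following form, see [BL00, Thm. 6.42] and [Bon98].

**Theorem 2.2.** *Let $T$ map a separable Banach space $X$ into a reflexive Banach space.*

1. *If $T$ is locally Lipschitz continuous, then it is Gâteaux differentiable on a dense set.*
2. *If $X=\mathbb R^k$, then $T$ is Gâteaux differentiable at almost every point $x$ at which $\limsup_{x'\to x}\|T(x')-T(x)\|/|x'-x|<\infty$.*

A bounded sequence in $\mathcal L(U,W_0^{1,q}(\Omega))$ has a subsequence that converges in the weak operator topology, by a diagonal argument. Conversely, a convergent sequence is bounded, by the uniform boundedness principle. Hence

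$$\partial_qS(u)\ne\emptyset\iff\text{there are }u_n\in\mathcal D_q\text{ with }u_n\to u\text{ and }\sup_n\|S'(u_n)\|<\infty.\tag{2.2}$$

## 3 Stability Properties of the Solution Operator

Assumption 1.1 is in force. Let $g(u)\in L^p(\Omega)$ be the pointwise Euclidean norm of $(G(u),\nabla\psi(u),\nabla\varphi(u))$. Fix $u_1,u_2\in U$, and denote the corresponding data, admissible sets and solutions by $G_i,\psi_i,\varphi_i,g_i,K_i,y_i$. Set

$$w:=y_1-y_2,\qquad a:=\psi_1-\psi_2,\qquad b:=\varphi_1-\varphi_2,\qquad E:=G_1-G_2,$$

$$m:=|a|+|b|,\qquad\varepsilon:=\|E\|_p+\|\nabla a\|_p+\|\nabla b\|_p.$$

Then $0\le m\le4M$, $m\in W_0^{1,p}(\Omega)$ and $\|\nabla m\|_p\le\varepsilon$. Up to and including Theorem 3.4, constants $C$ depend only on $\Omega,A,p,q,c_0,M$.

Adding the two variational inequalities shows that

$$y_1-v\in K_1,\quad y_2+v\in K_2\quad\Longrightarrow\quad\int_\Omega(A\nabla w-E)\cdot\nabla v\,dx\le0.\tag{3.1}$$

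### 3.1 Auxiliary Estimates

**Lemma 3.1.** *For $\zeta\in H^1(\Omega)\cap L^\infty(\Omega)$ and $i=1,2$,*

$$\|\zeta\nabla y_i\|_2\le C(\|\zeta g_i\|_2+\|\nabla\zeta\|_2).$$

*Proof.* We omit the index $i$. Let $z:=\psi_+-\varphi_-$ be the pointwise median of $\psi$, $0$ and $\varphi$. Since $\psi_+\le y_+$ and $\varphi_-\le y_-$, we have $z\in H_0^1(\Omega)$ and thus $z\in K$. Also, $|\nabla z|\le2g$ and $|y-z|\le2M$.

For small $t>0$, the function $y+t\zeta^2(z-y)$ lies in $K$. Testing with it gives the hypothesis of (2.1) for

$$X=\zeta\nabla y,\qquad Y=\zeta G,\qquad Z=\zeta\nabla z-2(y-z)\nabla\zeta.\qquad\square$$

**Lemma 3.2.** *The function $\rho:=\max(|w|,m)$ satisfies $\|\nabla\rho\|_2+\|\rho\|_{p^*}\le C\varepsilon$.*

*Proof.* We have $\rho=m+(w-m)_++(-w-m)_+$. The bound for $m$ follows from Sobolev's inequality. By symmetry, it remains to treat $T:=(w-m)_+\in H_0^1(\Omega)\cap L^\infty(\Omega)$.

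By the definition of $m$,

$$y_1-T=\min(y_1,y_2+m)\in K_1,\qquad y_2+T=\max(y_2,y_1-m)\in K_2.$$

Let $\lambda\ge0$. For small $t>0$ we have $0\le tT^{2\lambda+1}\le T$, so (3.1) applies to $v=tT^{2\lambda+1}$. Since $\nabla w=\nabla T+\nabla m$ on $\{T>0\}$, we obtain

$$\|T^\lambda\nabla T\|_2\le C\,\|T^\lambda(|E|+|\nabla m|)\|_2.$$

The choice $\lambda=0$ gives $\|\nabla T\|_2\le C\varepsilon$. If $p=2$, Sobolev's inequality finishes the proof.

If $2<p<d$, take $\lambda=p^*(\frac12-\frac1p)$. Then $(\lambda+1)/p^*=\frac12-\frac1d$, and the inequalities of Sobolev and Hölder yield

$$\|T\|_{p^*}^{\lambda+1}=\|T^{\lambda+1}\|_{2d/(d-2)}\le C\|T^\lambda\nabla T\|_2\le C\|T\|_{p^*}^\lambda\,\varepsilon.$$

As $T$ is bounded, $\|T\|_{p^*}\le C\varepsilon$ follows. $\square$

Next we interpolate between the displacements $a$ and $b$ of the two obstacles. Define

$$\theta:=\frac{(y_1-\psi_1)+(y_2-\psi_2)}{(\varphi_1-\psi_1)+(\varphi_2-\psi_2)},\qquad B:=(1-\theta)a+\theta b.$$

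The denominator is at least $2c_0$. Hence $\theta\in H^1(\Omega)$, $0\le\theta\le1$, $B\in H_0^1(\Omega)$, $|B|\le m$, and

$$|\nabla\theta|\le C(|\nabla y_1|+|\nabla y_2|+g_1+g_2),\qquad|\nabla B|\le|\nabla a|+|\nabla b|+m|\nabla\theta|.\tag{3.2}$$

**Lemma 3.3.** *For every $\omega\in H^1(\Omega)$ with $0\le\omega\le1$,*

$$\int_\Omega(A\nabla w-E)\cdot\nabla\big(\omega(w-B)\big)\,dx\le0.$$

*Proof.* The functions $z_i:=\psi_i+\theta(\varphi_i-\psi_i)$ lie between $\psi_i$ and $\varphi_i$. They satisfy $z_1+z_2=y_1+y_2$ and $z_1-z_2=B$. Therefore

$$y_1-z_1=z_2-y_2=\tfrac12(w-B).$$

For $v:=\frac12\omega(w-B)\in H_0^1(\Omega)$, it follows that

$$y_1-v=(1-\omega)y_1+\omega z_1\in K_1,\qquad y_2+v=(1-\omega)y_2+\omega z_2\in K_2.$$

Now apply (3.1). $\square$

### 3.2 The Gradient Estimate

**Theorem 3.4.** *For $0\le\tau\le\min(1,\alpha)$,*

$$\|\nabla(y_1-y_2)\|_q\le C\Big(\varepsilon+\varepsilon^\tau\,\big\|m^{1-\tau}(g_1+g_2)\big\|_p\Big).\tag{3.3}$$

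*Proof.* We may assume $\varepsilon>0$. Put

$$\sigma:=1+\rho/\varepsilon,\qquad s:=\min\Big(\tau,\;p^*\big(\tfrac1q-\tfrac12\big)\Big)\in[0,1].$$

Lemma 3.2 gives $\|\sigma\|_{p^*}\le C$. Since $\tau\le\alpha$ and $p\ge2$, we have

$$\frac s{p^*}+\frac12\le\frac1q,\qquad\frac{\tau-s}{p^*}+\frac1p\le\frac12.\tag{3.4}$$

We use Lemma 3.3 with $\omega=\sigma^{-2s}$. For this weight,

$$\nabla\big(\omega(w-B)\big)=\omega(\nabla w-R),\qquad R:=\nabla B+2s\,\frac{w-B}{\varepsilon\sigma}\,\nabla\rho.$$

Because $|w-B|\le2\rho\le2\varepsilon\sigma$, we have $|R|\le|\nabla B|+4|\nabla\rho|$. Apply (2.1) to $X=\sigma^{-s}\nabla w$, $Y=\sigma^{-s}E$ and $Z=\sigma^{-s}R$. Together with (3.2) and Lemma 3.2, this gives

$$\|\sigma^{-s}\nabla w\|_2\le C(\varepsilon+\|\zeta\nabla\theta\|_2),\qquad\zeta:=m\sigma^{-s}.$$

From $m\le\varepsilon\sigma$ we infer

$$|\nabla\zeta|\le|\nabla m|+|\nabla\rho|,\qquad\zeta\le\varepsilon^\tau\sigma^{\tau-s}m^{1-\tau}.$$

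We now use (3.2), Lemmas 3.1 and 3.2, and Hölder's inequality with the second relation in (3.4):

$$\|\zeta\nabla\theta\|_2\le C\big(\varepsilon+\|\zeta(g_1+g_2)\|_2\big)\le C\Big(\varepsilon+\varepsilon^\tau\|\sigma\|_{p^*}^{\tau-s}\,\|m^{1-\tau}(g_1+g_2)\|_p\Big).$$

Finally, the first relation in (3.4) gives $\|\nabla w\|_q\le C\|\sigma\|_{p^*}^s\|\sigma^{-s}\nabla w\|_2$. $\square$

Since $F$ is locally Lipschitz continuous and $m\le4M$, the choice $\tau=\min(1,\alpha)$ has the following consequence.

**Corollary 3.5.** *Every control has a neighborhood on which, for some constant $C$,*

$$\|\nabla(S(u)-S(u'))\|_q\le C\|u-u'\|_U^{\min(1,\alpha)}.$$

**Remark 3.6.** Take $q=2$ and $\tau=0$ in (3.3). Then $S$ is seen to be locally Lipschitz continuous into $H_0^1(\Omega)$ wherever the obstacles are also locally Lipschitz continuous into $L^\infty(\Omega)$. By the uniform bounds, this holds on every open set on which they are affine in $u$. The examples below must therefore be nonlinear in the control.

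## 4 Increasing Control Operators

An increasing, bounded obstacle has only a bounded distance to travel at each point of $\Omega$. This makes the last factor in (3.3) small at most controls.

**Theorem 4.1.** *Let Assumption 1.1 hold with $U=\mathbb R^k$, and let $\psi$ and $\varphi$ be increasing. Then, for almost every $u$,*

$$\limsup_{u'\to u}\frac{\|\nabla(S(u')-S(u))\|_q}{|u'-u|^{\min(1,\alpha+1/p)}}<\infty.$$

*Proof.* Set $e:=(1,\dots,1)$, $\nu:=\psi+\varphi$ and

$$\Phi(u,r):=\int_\Omega\big(\nu(u+re)-\nu(u-re)\big)\,g(u)^p\,dx,\qquad r>0.$$

We first show that, for almost every $u$,

$$\Phi(u,r)=O(r)\quad\text{as }r\searrow0.\tag{4.1}$$

The map $\nu$ is continuous into $L^p(\Omega)$ and bounded in $L^\infty(\Omega)$, and $g^p$ is continuous into $L^1(\Omega)$. So $\Phi$ is continuous, and (4.1) holds on a countable union of closed sets. By Fubini's theorem, it suffices to prove (4.1) almost everywhere on each segment $\{\bar u+te\mid|t|<1\}$.

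The curve $Z(t):=(G,\nabla\psi,\nabla\varphi)(\bar u+te)$ is $C^1$ with values in $L^p(\Omega)^{3d}$. Thus, for $|t|<1$,

$$g(\bar u+te)\le\bar g:=|Z(0)|+\int_{-1}^1|Z'(t')|\,dt'\in L^p(\Omega).$$

The function $\mu(t):=\int_\Omega\nu(\bar u+te)\,\bar g^p\,dx$ is finite and nondecreasing, and

$$\Phi(\bar u+te,r)\le\mu(t+r)-\mu(t-r).$$

As $\mu$ has a finite derivative almost everywhere, (4.1) follows.

Now let $u$ satisfy (4.1), and let $r:=|u'-u|_\infty$ be small. We use the notation of Section 3 with $u_1=u'$ and $u_2=u$. Both controls lie between $u-re$ and $u+re$, so

$$m\le\nu(u+re)-\nu(u-re).$$

Moreover, $\|g_1-g_2\|_p\le\varepsilon\le Cr$. Choose $\tau:=\min(\alpha,1-1/p)$. Then $(1-\tau)p\ge1$, which implies $m^{(1-\tau)p}\le Cm$. Consequently,

$$\|m^{1-\tau}(g_1+g_2)\|_p\le C\big(\Phi(u,r)^{1/p}+r\big)\le Cr^{1/p},$$

with $C$ depending on $u$. Theorem 3.4 gives $\|\nabla w\|_q\le Cr^{\tau+1/p}$, as claimed. $\square$

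## 5 Construction of the Examples

In this section, $L=-\Delta$ and $f=0$. The constructions do not depend on $q$, and the lower bounds hold for every $q$ with $\alpha<1$. The positive constants $c$ and $C$ depend only on $\Omega$, $p$ and $q$.

### 5.1 Independent Cubes

**Lemma 5.1.** *Let $0<\kappa\le\delta\le1$. There are an open cube $Q$ with $|Q|\le2^d\kappa^p$ and Lipschitz functions $\chi,\beta\colon\mathbb R^d\to[0,1]$, vanishing outside $Q$, with the following properties.*

1. *We have $\chi=1$ on $\{\beta>0\}$, $\|\nabla\chi\|_{L^p(Q)}\le C\kappa$ and $\|\nabla\beta\|_{L^p(Q)}\le C\delta$.*
2. *Let $\alpha<1$. If $v\in H^1(Q)$ equals $0$ a.e. on $Q\cap\{\beta=0\}$ and $1$ a.e. on $\{\beta=1\}$, then $\|\nabla v\|_{L^q(Q)}\ge c\,\delta\kappa^\alpha$.*

*Proof.* Suppose first that $p<d$. Let $\eta(x):=\min(1,(2-4|x|_\infty)_+)$. Define $r$ by $r^{d/p-1}=\kappa$, so that $r^d=\kappa^{p^*}\le\kappa^p$. Put $Q:=(-r,r)^d$ and $\chi:=\eta(\cdot/r)$.

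Let $N:=\lceil\delta/\kappa\rceil$, so that $\delta\le N\kappa\le2\delta$. Divide $\{\chi=1\}=[-r/4,r/4]^d$ into $N^d$ cubes with centers $x_i$ and half side $h=r/(4N)$, and put

$$\beta:=\sum_i\eta\big((\cdot-x_i)/h\big).$$

By scaling, $\|\nabla\chi\|_{L^p(Q)}\le C\kappa$ and

$$\|\nabla\beta\|_{L^p(Q)}\le CN^{d/p}h^{d/p-1}\le CN\kappa\le C\delta.$$

Both $\{\eta=0\}$ and $\{\eta=1\}$ have positive measure in $(-1,1)^d$. By Poincaré's inequality, a function that agrees with $\eta$ on these two sets has a gradient of $L^q$ norm at least $c$ in that cube. Scaling and summing over the small cubes gives

$$\|\nabla v\|_{L^q(Q)}\ge cN^{d/q}h^{d/q-1}\ge cN\kappa\,r^{d/q-d/p}\ge c\,\delta\kappa^\alpha.$$

Now suppose that $p=d=2$. Then $\alpha<1$ means $q=2$ and $\alpha=0$. The function

$$\eta_{R,t}(x):=\min\big(1,(t^2\ln(R/|x|))_+\big)$$

has Dirichlet integral $2\pi t^2$. It is harmonic in the annulus $Re^{-1/t^2}<|x|<R$, equal to $1$ inside it and equal to $0$ outside. Take

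$$Q:=(-\kappa,\kappa)^2,\qquad\chi:=\eta_{\kappa,\kappa},\qquad\beta:=\eta_{R,\delta}\quad\text{with }R:=\kappa e^{-1/\kappa^2}.$$

The first property is immediate, and the second is Dirichlet's principle. $\square$

Consider countable families of numbers with

$$0<\kappa_n\le\delta_n\le1,\qquad\sum_n\delta_n^p<\infty.\tag{5.1}$$

The corresponding cubes $Q_n$ have finite total volume, so they can be translated to disjoint positions in one large cube. To see this, round all side lengths up to powers of two and insert the cubes, in order of decreasing size, into a dyadic cube whose volume exceeds their total volume. At each step, the free region is a nonempty union of dyadic cubes of the current size.

One dilation and one translation then move the closure of the large cube into $\Omega$. This changes only the constants in properties 1 and 2. With the resulting functions $\chi_n,\beta_n$, and for any family $\gamma=(\gamma_n)$ in $[0,1]$, define

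$$\varphi:=2\sum_n\beta_n,\qquad\psi_\gamma:=\varphi-2+\sum_n\gamma_n\chi_n.\tag{5.2}$$

Both series converge in $W_0^{1,p}(\Omega)$, by (5.1) and because the cubes are disjoint. Furthermore,

$$0\le\varphi\le2,\qquad1\le\varphi-\psi_\gamma\le2,\qquad\varphi\in K_{\psi_\gamma}^\varphi.$$

Let $y_\gamma$ be the solution for these obstacles.

**Lemma 5.2.** *If $\alpha<1$, then for all $\gamma,\tilde\gamma$ and all $n$,*

$$\|\nabla(y_\gamma-y_{\tilde\gamma})\|_q\ge c\,|\gamma_n-\tilde\gamma_n|\,\delta_n\kappa_n^\alpha.$$

*Proof.* The function $y:=y_\gamma$ is the unique minimizer of the Dirichlet integral over the admissible set. Since $\varphi\ge0$, the function $y_+$ is admissible, and its energy is no larger. Hence $0\le y\le\varphi$. In particular, $y=0$ a.e. on $Q_n\cap\{\beta_n=0\}$.

The function $y_n:=\min(y,2\beta_n)\in H_0^1(\Omega)$ equals $y$ on $Q_n$ and vanishes elsewhere. Thus $y-(y_n-\gamma_n)_+$ equals $\min(y,\gamma_n)$ on $Q_n$ and $y$ elsewhere. It is admissible because $\psi_\gamma\le\gamma_n$ on $Q_n$, and its energy is no larger. Therefore $y\le\gamma_n$ on $Q_n$. On $\{\beta_n=1\}$ we have $\psi_\gamma=\gamma_n$, and so $y=\gamma_n$ there.

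If $\gamma_n\ne\tilde\gamma_n$, Lemma 5.1 now applies to $v=(y_\gamma-y_{\tilde\gamma})/(\gamma_n-\tilde\gamma_n)$. $\square$

### 5.2 Nowhere Differentiable Solution Operators

We let $\gamma$ depend on the control and set $\psi(u):=\psi_{\gamma(u)}$. Assumption 1.1 then holds with $c_0=1$ and $M=2$, as soon as $\psi$ is $C^1$ into $W^{1,p}(\Omega)$.

In each example the indices are pairs $n=(j,i)$ with $j\ge1$, and

$$\kappa_{j,i}:=\kappa_j:=2^{-j}j^{-2},\qquad\Psi_j(u):=\sum_i\gamma_{j,i}(u)\chi_{j,i}.$$

Each $\Psi_j$ is a finite sum of smooth maps. So $\psi$ is $C^1$ if the suprema of $\|\Psi_j\|$ and $\|\Psi_j'\|$ are summable over $j$. We write $\Gamma:=(1+\tanh)/2$.

**Example 5.3 (one increasing control).** Let $U=\mathbb R$. For integers $|i|\le j2^j$, set

$$\gamma_{j,i}(u):=\Gamma(2^ju-i),\qquad\delta_{j,i}:=2^{-j/p}j^{-2}\quad(i\ne0),\qquad\delta_{j,0}:=j^{-1}.$$

Then (5.1) holds, because $\sum_i\delta_{j,i}^p\le j^{-p}+2j^{1-2p}$. The sum $\sum_{i\in\mathbb Z}\Gamma'(\cdot-i)$ is bounded, and thus

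$$\|\nabla\Psi_j(u)\|_p\le C(j2^j)^{1/p}\kappa_j,\qquad\|\nabla\Psi_j'(u)\|_p\le C2^j\kappa_j=Cj^{-2}.$$

Hence $\psi$ is $C^1$. It is increasing because $\Gamma$ is.

Let $\alpha<1$, let $u,u'$ lie in a bounded interval, and put $h:=|u-u'|>0$. Choose $j$ with $2^{-j-1}<h\le2^{-j}$. If $h$ is small enough, depending only on the interval, then $j\ge\max(1,|u|)$. An integer $i$ nearest to $2^ju$ then satisfies $|i|\le j2^j$.

The numbers $2^ju-i$ and $2^ju'-i$ lie in $[-\frac32,\frac32]$ and differ by more than $\frac12$. Therefore $|\gamma_{j,i}(u)-\gamma_{j,i}(u')|\ge c$. Since $\delta_{j,i}\ge2^{-j/p}j^{-2}$, Lemma 5.2 yields

$$\|\nabla(S(u)-S(u'))\|_q\ge c\,\frac{h^{\alpha+1/p}}{|\ln h|^4}.\tag{5.3}$$

The cubes with $i=0$ give a stronger bound near the origin. For every $j\ge1$ and $|u|,|u'|\le2^{-j}$,

$$\|\nabla(S(u)-S(u'))\|_q\ge c\,2^{j(1-\alpha)}j^{-3}\,|u-u'|.\tag{5.4}$$

If $p=q=2$, then $\alpha=0$ and the lower bounds do not involve $\kappa_j$. We may then take $\kappa_j:=2^{-j^2}j^{-2}$ instead. The $l$-th derivative of $\Psi_j$ is bounded by $C_l\,j\,2^{j(l+1)}\kappa_j$, which is summable for every $l$. With this choice, $\psi\colon\mathbb R\to H^1(\Omega)$ is $C^\infty$.

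**Example 5.4 (one control without monotonicity).** Let $U=\mathbb R$, $i\in\{1,2\}$, $\delta_{j,i}:=j^{-1}$ and

$$\gamma_{j,1}(u):=\tfrac12\big(1+\cos(2^ju)\big),\qquad\gamma_{j,2}(u):=\tfrac12\big(1+\sin(2^ju)\big).$$

Again (5.1) holds. Both $\Psi_j$ and $\Psi_j'$ are bounded by $Cj^{-2}$, so $\psi$ is $C^1$.

Let $0<h:=|u-u'|\le\frac12$, and choose $j$ with $2^{-j-1}<h\le2^{-j}$. The values of $(\gamma_{j,1},\gamma_{j,2})$ at $u$ and $u'$ have distance $\sin(2^{j-1}h)\ge\sin\frac14$. For $\alpha<1$, Lemma 5.2 gives

$$\|\nabla(S(u)-S(u'))\|_q\ge c\,\frac{h^\alpha}{|\ln h|^3}.\tag{5.5}$$

By (5.5) and (5.3), the exponents in Corollary 3.5 and Theorem 4.1 are optimal whenever they are below $1$. In these examples they cannot be improved even at a single control.

The order hypothesis in [RU20, Assumption 1.2] also admits infinite dimensional spaces. It asks for an ordered Banach space $V$ whose positive cone has an interior point and which embeds continuously, densely and monotonically into $U$. In this generality, monotonicity does not ensure differentiability at any control when $\alpha<1$.

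**Example 5.5 (infinitely many increasing controls).** Let $U=\ell^2(\mathbb N_0)$ with unit vectors $e_j$, ordered by the closed, pointed, convex cone

$$\mathcal P:=\{h\mid2^j|h_j|\le h_0\text{ for all }j\ge1\}.$$

Let $V$ be the space of sequences with finite norm $\sup_{j\ge0}2^j|h_j|$. It embeds continuously and densely into $U$, and $e_0$ is an interior point of $\mathcal P$ in $V$. So the order hypothesis holds.

Take $i\in\{1,2\}$, $\delta_{j,i}:=j^{-1}$ and

$$\gamma_{j,1}(u):=\Gamma\big(u_0+\cos(2^ju_j)\big),\qquad\gamma_{j,2}(u):=\Gamma\big(u_0+\sin(2^ju_j)\big).$$

As in Example 5.4, $\psi$ is $C^1$. It is increasing with respect to $\mathcal P$, because sine and cosine have Lipschitz constant $1$.

Let $\alpha<1$, and suppose that $u\in\mathcal D_q$. For each $j$, one of the two numbers $|\partial_{u_j}\gamma_{j,i}(u)|$ is at least $2^{j-1/2}\,\Gamma'(|u_0|+1)$. Applying Lemma 5.2 to difference quotients in the direction $e_j$, we find

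$$\|\nabla(S'(u)e_j)\|_q\ge c\,\Gamma'(|u_0|+1)\,2^{j(1-\alpha)}j^{-3}\to\infty.$$

This contradicts the boundedness of $S'(u)$. Hence $\mathcal D_q=\emptyset$.

## 6 Generalized Derivatives for Controlled Obstacles

The estimates and the examples combine to give our main result.

**Theorem 6.1.** *Let $p,q$ satisfy (1.2), and let $\alpha$ be given by (1.3). All control operators $F$ below satisfy Assumption 1.1.*

1. *If $\alpha\ge1$, then $\partial_qS(u)\ne\emptyset$ for every $F$ and every $u\in U$.*
2. *If $\alpha<1$, there is an $F$ on $U=\mathbb R$ with $\partial_qS(u)=\emptyset$ for all $u$. There is also an increasing $F$ with this property on an ordered Hilbert space that satisfies the order hypothesis of [RU20].*
3. *If $\alpha\ge1-1/p$ and $F$ is increasing on $U=\mathbb R^k$, then almost every $u$ lies in $\mathcal D_q$. In particular, $\partial_qS(u)\ne\emptyset$ almost everywhere.*
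4. *There is an increasing $F$ on $U=\mathbb R$ such that $\partial_qS(0)=\emptyset$ if $\alpha<1$, and $\partial_qS(u)=\emptyset$ for all $u$ if $\alpha<1-1/p$. For $p=q=2$, it can be chosen of class $C^\infty$.*

*The examples exist on every $\Omega$, with $L=-\Delta$, $f=0$ and a fixed upper obstacle.*

*Proof.* ad 1.: By Corollary 3.5, $S$ is locally Lipschitz continuous. The claim follows from Theorem 2.2(1) and (2.2).

ad 2.: In Example 5.4, the difference quotients are unbounded at every control by (5.5), so $\mathcal D_q=\emptyset$. The increasing operator is that of Example 5.5.

ad 3.: The exponent in Theorem 4.1 equals $1$, so Theorem 2.2(2) applies. For $u\in\mathcal D_q$, the constant sequence shows that $S'(u)\in\partial_qS(u)$.

ad 4.: Take Example 5.3. If $\alpha<1$, then (5.4) gives $\|S'(u)\|\ge c\,2^{j(1-\alpha)}j^{-3}$ for all $u\in\mathcal D_q$ with $|u|<2^{-j}$. By (2.2), $\partial_qS(0)=\emptyset$. If $\alpha<1-1/p$, then (5.3) implies $\mathcal D_q=\emptyset$. $\square$

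For $d\ge3$, the thresholds stated in the abstract and the introduction are the special cases

$$p=2:\qquad\alpha\ge1\iff q\le\frac d{d-1},\qquad\alpha\ge\frac12\iff q\le\frac{4d}{3d-2},$$

$$q=2:\qquad\alpha\ge1\iff p\ge\frac{4d}{d+2}.$$

In three dimensions these values are $3/2$, $12/7$ and $12/5$. For $p=d=2$, both conditions on $\alpha$ mean $q<2$.

**Remark 6.2.** Theorem 6.1 concerns the existence of generalized derivatives and gives no formula for them. Example 5.5 uses a special cone. We leave open whether an increasing $F$ on $L^2$, with its usual order, must have points of differentiability when $1-1/p\le\alpha<1$.

### 6.1 Consequences for Clarke Subgradients

For fixed obstacles, [RU20, Cor. 6.3] provides Clarke subgradients of the reduced objective for every continuously differentiable objective on $H_0^1(\Omega)\times U$. With controlled obstacles, the reduced objective is still locally Lipschitz continuous if the objective is $C^1$ on $L^{p^*}(\Omega)\times U$, by Lemma 3.2. This covers $L^2$ tracking. By Corollary 3.5, the same holds for objectives that are $C^1$ on $W_0^{1,q}(\Omega)\times U$ with $\alpha\ge1$. The condition $\alpha\ge1$ is sharp even for linear objectives.

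**Corollary 6.3.** *Consider Example 5.4 with $\alpha<1$, or the increasing Example 5.3 with $\alpha<1-1/p$. For all $\ell$ outside a meager subset of $W_0^{1,q}(\Omega)^*$, the reduced objective $u\mapsto\langle\ell,S(u)\rangle$ is not Lipschitz continuous on any nonempty open interval.*

*Proof.* Fix an open interval with rational endpoints. By (5.5) or (5.3), the difference quotients of $S$ on this interval form an unbounded subset of $W_0^{1,q}(\Omega)$. By the Banach–Steinhaus theorem, the functionals that are bounded on this subset form a meager set. Take the union over the countably many intervals. $\square$

In particular, let $p=q=2$, and let the lower obstacle be the increasing $C^\infty$ curve of Example 5.3. For a generic linear objective on $H_0^1(\Omega)$, the local Lipschitz continuity on which Clarke's calculus rests then fails at every control.
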